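# Routing Point Robots on a Fixed Graph within a Factor $O(\log\log N)$ of the Fewest Junction Visits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghrist and Koditschek measure a collision-free motion of point robots on a graph by the number of times a robot occupies a junction, and they study the minimizers for two robots on the Y-graph. We treat $N$ labelled point robots with prescribed start and goal configurations. On every fixed connected graph with a junction, a polynomial-time algorithm finds a motion whose cost is within a factor $O(\log\log N)$ of the minimum. To our knowledge, the best earlier guarantee was $O(\log N)$, even on the Y-graph. The implied constant is absolute over all stars and all trivalent trees, and is polylogarithmic in the number of edges in general. The same method approximates, within $O(\log\log N)$, the number of stacks in series needed to sort a given permutation.

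## 1 Introduction

Vehicles confined to a network of guidepaths cannot overtake one another. They change order only at junctions, so the traffic through the junctions is a natural price for coordination. Ghrist and Koditschek [12] formalize this price as a cost functional $\mathbf W_d$ on paths in the configuration space. They locate its minimizing cycles for two automated guided vehicles (AGV's) on a Y-shaped graph. They close with two concerns: whether planning remains tractable for more vehicles and larger graphs, and how far the resulting motions can be optimized.

This paper addresses the two together. A safe motion is easy to find: on the Y-graph, merge sort produces any order of $N$ vehicles with $O(N\log N)$ junction visits. A particular task may be far cheaper, however, for reasons that are not visible in the start and goal. We show that every cheap motion leaves a trace in those two configurations. The trace can be found in polynomial time, and it suffices to build another motion that is almost as cheap.

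### 1.1 Setting: AGV's Queued at Junctions

The vehicles on a leg of the Y-graph form a stack. The problem therefore belongs to the study of stack networks begun by Knuth [15] and Tarjan [20]. Worst-case numbers of moves have been studied for such networks [10, 16] and for robotic rearrangement with stacks of bounded capacity [13, 19]. Sorting only those vehicles that have to move gives an $O(\log N)$-approximation on the Y-graph. We know of no better earlier ratio for this problem, or for the number of stacks in series.

Exact optimization is hard in several neighboring models. Geft [11] proves NP-hardness for stack rearrangement with many stacks and for elapsed time on subdivided stars. Fioravantes et al. [9] prove it for elapsed time on trees with eleven leaves.

König and Lübbecke [16] count only the moves between stacks, omitting the compulsory moves from an input and to an output. With four or more stacks that count is hard to approximate within $N^{1-\epsilon}$. It can be zero, so their result does not conflict with ours. Mihalák and Pont [18] approximate the same count in a restricted two-stack model.

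### 1.2 Contributions of the Paper

The main result, Theorem 4, is a polynomial-time algorithm for $N$ labelled point robots on a connected graph with a junction. The graph is part of the input, and the start and goal are fully specified. The cost of the motion exceeds the minimum of $\mathbf W_d$ by at most the following factor.

| Graph | Factor |
|---|---|
| star with $K\ge3$ legs | $O(1+\log\log N/\log K)$ |
| tree of maximum valence $K$ | $O(\log K+\log\log N)$ |
| any graph with $M$ edges | $O(\log^8M\cdot\log\log N)$ |

In §2 we fix the model and define the *depth* of a set carrying two orders. In §3 we work at one junction. The central step is Theorem 1, which decomposes any product of few stack passes into few sets of small depth. An explicit task of optimal cost $\Theta(N\log N/\log\log N)$ shows that the resulting sorting procedure does lose a factor of order $\log\log N$.

In §4 we pass to general graphs and to cyclic patterns of configurations. We also treat elapsed time on stars with long legs, and stacks in series. Open problems are collected in §5. Appendix A justifies the passage from continuous paths to discrete moves.

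## 2 Notation and Background

### 2.1 Ports and Moves

Let $\Gamma$ be a finite connected graph with at least one *junction*, that is, a vertex of valence at least three. Vertices of valence two are erased, and loops and multiple edges are allowed. Write $M$ for the number of edges and $K$ for the maximum valence.

Let $\mathcal C$ be the space of configurations of $N$ distinct labelled points on $\Gamma$. Along a path in $\mathcal C$, a *visit* is a maximal time interval during which a given robot occupies a junction. The cost $\mathbf W_d$ of the path is its number of visits. Start and goal configurations are assumed to leave the junctions vacant.

The *state* of such a configuration records the ordered list of robots on each edge. A *port* is an end of an edge at a junction. We view it as a stack whose top is the robot nearest the junction. A *move* transfers the top robot of a port to the top of a port of the same junction. A *schedule* is a sequence of moves, and every schedule can be run backwards.

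Let $W(a,b)$ be the least number of moves from state $a$ to state $b$. By Appendix A, this is the minimum of $\mathbf W_d$ over paths between the corresponding configurations.

Logarithms are binary, and implied constants are absolute unless a graph has been fixed. We assume $N\ge4$ and put
$$L=\lceil\log N\rceil,\qquad \Lambda=2K(L^2+1).$$
Thus $\log\Lambda=O(\log K+\log\log N)$.

### 2.2 The Depth of a Pair of Orders

Let a finite set $X$ carry two linear orders $<$ and $<'$. A subset with at most one element has *depth* $0$. A subset has *depth at most $d+1$* if it is a union of blocks $S_1<\dots<S_r$, each of depth at most $d$, such that
$$S_1<'\dots<'S_r\qquad\text{or}\qquad S_r<'\dots<'S_1 .$$
We call these its *outer blocks*, and we allow $r=1$.

Depth does not increase on passing to a subset, and it is unchanged if either order is reversed. The sets of depth at most one are the monotone subsequences. Those of finite depth are the separable subsequences [3].

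The following dynamic program adapts the one for longest separable subsequences in [1].

**Lemma 1.** *A largest subset of $X$ of depth at most $d$, together with its nested blocks, can be found in time polynomial in $|X|$ and $d$.*

**Proof:** Let $I$ be an interval of $<$ and $J$ an interval of $<'$. Let $f_d(I,J)$ be the largest size of a subset of $I\cap J$ of depth at most $d$. Then $f_0(I,J)=\min(1,|I\cap J|)$. For $d\ge1$ we have $f_d=\max(f_d^+,f_d^-)$, where the sign records whether the outer blocks keep or reverse their order.

Splitting off the first block shows that $f_d^+(I,J)$ is the maximum of $f_{d-1}(I,J)$ and of
$$f_{d-1}(I_1,J_1)+f_d^+(I_2,J_2)$$
over all divisions of $I$ and $J$ into nonempty intervals $I_1<I_2$ and $J_1<'J_2$. The recurrence for $f_d^-$ is the same with $J_2<'J_1$. There are $O(d|X|^4)$ entries, each a maximum of $O(|X|^2)$ terms. $\diamond$

## 3 The Y-Graph and Other Single Junctions

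A *packet* is a set of robots occupying the top positions of one port, ordered from the top down. To *rearrange* a packet is to return it to that port in a new order, moving only its own robots and using only its own junction. Whatever lies deeper in the ports is undisturbed. A rearrangement designed for the Y-graph can therefore be carried out at any junction of any graph.

### 3.1 Two Maneuvers

The first maneuver is a radix sort. Splitting and merging subsequences in this way is familiar from adaptive sorting [2, 17].

**Lemma 2.** *Suppose that $k\ge3$ ports are available. Divide a packet into classes labelled by the words of a prefix-free code on $k-1$ letters, and let $w(x)$ be the label of the class of $x$.*

1. *The packet can be rearranged so that the classes are consecutive, in the lexicographic order of their labels, and each keeps its internal order. Robot $x$ moves $2|w(x)|$ times.*
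2. *If each class, taken as a packet by itself, can be rearranged from $<$ to $<'$, then so can the whole packet, with $4|w(x)|$ additional moves of each $x$.*

**Proof:** If the only label is the empty word, there is nothing to add. Otherwise, distribute the robots to the other $k-1$ ports according to their first letters. Bring the piles back one at a time, last letter first. Each pile regains its original order. Treat it recursively, with the first letter deleted, before bringing back the next. This proves (1).

During this procedure each class is at some moment a packet. Rearrange it to $<'$ at that moment. The final state is then the one that (1) would produce from a packet in the order $<'$. Running that second schedule backwards proves (2). $\diamond$

**Lemma 3.** *A packet of depth at most $d$ with respect to $<$ and $<'$ can be rearranged from $<$ to $<'$ with at most $3d$ moves per robot.*

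**Proof:** Induct on $d$, the case $d=0$ being trivial. Let the packet lie on port 1.

Suppose the outer blocks keep their order. Rearrange the top block to $<'$ and move it to port 2. Do the same with each later block, and then move everything back. This adds two moves per robot.

If the outer blocks reverse their order, do the same for the reverse of $<'$, but return the whole pile by way of port 3. This reverses it once more, and adds three moves per robot in all. $\diamond$

A packet is thus cheap to rearrange if it is a union of few sets of small depth. We now prove a converse.

### 3.2 A Decomposition of Stack Passes

An order $<'$ arises from $<$ by a *stack pass* if the elements can be pushed onto a stack in the order $<$ and popped in the order $<'$, with pushes and pops interleaved. Keeping the order and reversing it are both stack passes. A stack pass restricts to a stack pass on every subset.

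**Theorem 1.** *Let $<_0,\dots,<_c$ be orders on a set $X$ of at most $2^L$ elements, each arising from its predecessor by a stack pass. Then $X$ can be partitioned into at most $(cL+1)^c$ sets of depth at most $c+1$ with respect to $<_0$ and $<_c$.*

For one pass, the halving argument below is the familiar one used to color circle graphs [4]. The point here is to carry a single cut through all the passes.

**Proof:** Call pass $j$ *trivial* on $Y\subset X$ if $<_{j-1}$ and $<_j$ are equal on $Y$ or opposite on $Y$. We prove the following statement by induction on $q$. The case $q=c$ is the theorem.

> If at most $q$ passes are nontrivial on $Y$, then $Y$ can be partitioned into $(cL+1)^q$ sets, possibly empty, of depth at most $q+1$.

If $q=0$ or $|Y|\le1$, then $Y$ is monotone. Otherwise let $\epsilon=+1$ or $-1$ according as the number of passes that reverse all of $Y$ is even or odd.

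*One cut.* Given $U\subset Y$ with $|U|\ge2$, let $A$ consist of its first $\lceil|U|/2\rceil$ elements under $<_0$, and let $B$ be the rest. For $j=1,\dots,c$ we shrink these sets so that one lies entirely before the other under $<_j$.

If pass $j$ is trivial on $Y$, nothing is removed. Otherwise, suppose that $A$ precedes $B$ under $<_{j-1}$; the other case is symmetric. Let $R_j(U)$ consist of the elements of $A$ that are on the stack just after the last element of $A$ is pushed. It is empty if $A$ is empty. Remove $R_j(U)$ from $A$. Two facts follow.

- The elements of $R_j(U)$ are on the stack together, so pass $j$ reverses them. Hence at most $q-1$ passes are nontrivial on $R_j(U)$.
- The remaining elements of $A$ are popped before any element of $B$ is pushed. Hence $A$ still precedes $B$ under $<_j$.

Call the final sets $A$ and $B$ the *children* of $U$. They have exchanged places only in the passes that reverse $Y$. So their order under $<_c$ agrees with their order under $<_0$ if $\epsilon=+1$, and is opposite if $\epsilon=-1$.

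*All cuts.* Start with $Y$ as generation $0$, and keep cutting every set with at least two elements. A set of generation $g$ has at most $2^{L-g}$ elements, so only generations $0,\dots,L-1$ are cut.

Consider two sets of the resulting tree, neither descended from the other. They lie in different children of a common ancestor. They are therefore separated under both $<_0$ and $<_c$, and their order is kept or reversed according to the same sign $\epsilon$. In particular, the elements that are never removed form one monotone set.

Now fix a generation $g$ and a pass $j$ that is nontrivial on $Y$. For each set $U$ cut in generation $g$, induction partitions $R_j(U)$ into $(cL+1)^{q-1}$ numbered sets of depth at most $q$. Unite the sets bearing the same number as $U$ varies. By the preceding paragraph they are the outer blocks of a set of depth at most $q+1$.

There are at most $cL$ pairs $(g,j)$, so the number of sets used is at most
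$$1+cL(cL+1)^{q-1}\le(cL+1)^q.\qquad\diamond$$

### 3.3 The Trace of a Schedule

Fix any schedule on $\Gamma$, and let $c(x)$ be the number of moves of robot $x$. Let $X$ be a set of robots that all begin on one edge and all end on one edge. Their positions along these edges define orders $<$ and $<'$.

The *itinerary* of a robot lists, for each of its moves, the port it leaves and the port it enters. An itinerary can be continued in at most $2K$ ways. For an itinerary $\iota$ of length $j$, let $X_\iota$ consist of the robots of $X$ whose itineraries begin with $\iota$. Let $<_\iota$ order them by the times of their $j$th moves. For $j=0$, let $<_\iota$ be $<$.

**Lemma 4.** *If $\kappa$ extends $\iota$ by one move, then on $X_\kappa$ the order $<_\kappa$ arises from $<_\iota$ by a stack pass. On the robots whose whole itinerary is $\iota$, the order $<_\iota$ is $<'$ or its reverse.*

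**Proof:** If $\iota$ is empty, the robots of $X_\kappa$ leave their first edge through a common port. They do so in the order $<$ or its reverse.

Otherwise they enter an edge through a common port and leave it through a common port. If the two ports coincide, the robots obey the stack discipline among themselves. If the ports differ, the robots leave in the order of entry.

Finally, robots that enter their last edge through a common port lie along it in the order of entry, and robots that never move keep their order. $\diamond$

Ghrist and Koditschek argue that the Y-graph is the generic local model. Lemma 4 gives this a quantitative form: for reordering a packet whose robots must all move, a trivalent network of any size beats one Y-junction by at most a constant factor.

**Proposition 5.** *The set $X$, taken as a packet, can be rearranged from $<$ to $<'$ on three ports with $O(\log K)\sum_{x\in X}(c(x)+1)$ moves.*

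**Proof:** A stack pass can be applied to a packet on port 1 with three moves per robot. Use port 3 as the stack, collect the output on port 2, and return it.

We rearrange $X_\iota$ from $<_\iota$ to $<'$ recursively. Divide it into at most $2K+1$ classes according to the next move, if any. By Lemma 4, one pass finishes the class with no further move. One pass takes each other class $X_\kappa$ to the order $<_\kappa$, and recursion finishes it.

Lemma 2 combines the classes with $O(\log K)$ moves per robot. Robot $x$ belongs to $c(x)+1$ of the sets $X_\iota$. $\diamond$

This simulation requires knowledge of the schedule. The next statement gives a property of the two end orders, which we can search for without that knowledge.

**Proposition 6.** *For every integer $s\ge1$, the set $\{x\in X:c(x)<s\}$ is a union of at most $\Lambda^s$ sets of depth at most $s$.*

**Proof:** There are at most $(2K)^c$ itineraries of length $c$. By Lemma 4 and Theorem 1, the robots with any one of them form at most $(cL+1)^c$ sets of depth at most $c+1$.

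For $c\le L$, the robots with $c(x)=c$ therefore form at most $\Lambda^c$ such sets. For $c>L$ the same bound holds using singletons, since $N\le2^L$. Summing over $c<s$ gives at most $\Lambda^s$ sets. $\diamond$

### 3.4 Sorting a Packet

**Theorem 2.** *Let $X$ be a packet at a junction of valence $k$, and let $<'$ be an order on $X$. In polynomial time one can rearrange $X$ to $<'$ with*
$$O\!\left(\frac{\log\Lambda}{\log k}\right)\sum_{x\in X}(c(x)+1)$$
*moves. The bound holds for the move counts $c(x)$ of every schedule on $\Gamma$ that starts from the present state and leaves $X$ on the same edge in the order $<'$.*

**Proof:** We use greedy set covering [14] in stages $s=1,2,\dots$. Stage $s$ consists of $\Lambda^{s+1}$ steps. Each step uses Lemma 1 to remove a largest set of depth at most $s$ from the remaining robots. Stop as soon as none remain. There are at most $N$ steps in all, so the time is polynomial.

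Let $s(x)$ be the stage in which $x$ is removed. Let $u_s$ be the number of robots remaining after stage $s$, and put
$$o_s=|\{x\in X:c(x)\ge s\}|.$$
Thus $u_0=o_0=|X|$. We claim that $u_s\le o_s$ for every $s$.

Suppose $u>o_s$ robots remain at some step of stage $s$. At least $u-o_s$ of them have $c(x)<s$. By Proposition 6, the step removes at least $(u-o_s)/\Lambda^s$ robots. Each step therefore multiplies a positive excess $u-o_s$ by at most $1-\Lambda^{-s}$. At the end of the stage the excess is at most $Ne^{-\Lambda}<1$, which proves the claim. Hence
$$\sum_{x\in X}s(x)=\sum_{s\ge0}u_s\le\sum_{s\ge0}o_s=\sum_{x\in X}(c(x)+1).\tag{1}$$

Label each set removed in stage $s$ by $s-1$ ones, then a zero, then its index within the stage. Write the index in base $k-1$ with exactly $\lceil(s+1)\log\Lambda/\log(k-1)\rceil$ digits. These labels form a prefix-free code.

By Lemmas 2 and 3, the packet can be rearranged so that $x$ moves at most
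$$4|w(x)|+3s(x)=O(\log\Lambda/\log k)\,s(x)$$
times. Now apply (1). $\diamond$

### 3.5 Example: an Alternating Order

Take $N=2^L$ robots, labelled by the binary words of length $L$, and let $<$ be the lexicographic order. Let $<'$ agree with $<$ on two words when their first difference is in an odd position, and disagree when it is in an even position. Let $a$ and $b$ be the states in which all robots lie on one leg of the Y-graph in these two orders.

**Theorem 3.** *For these states, $W(a,b)=\Theta(N\log N/\log\log N)$. The procedure of Theorem 2 uses $\Omega(N\log N)$ moves.*

**Proof:** *Sets of small depth are small.* Let $S$ have depth at most $d$, with $d\ge1$. We claim that
$$|S|\le2^{(L+d)/2},\tag{2}$$
and that $|S|\le2^{(L+d-1)/2}$ if its outer blocks reverse their order.

Induct on $L+d$, the case $L=0$ being clear. The words with a given first letter form a *half*. Each half is a copy of the example for $L-1$ with $<'$ reversed. There are three cases.

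- The outer blocks keep their order. In each half they are then reversed relative to the smaller example, so $|S|\le2\cdot2^{(L+d-2)/2}$.
- They reverse their order and $S$ lies in one half. Then $|S|\le2^{(L-1+d)/2}$.
- They reverse their order and $S$ meets both halves. Robots in different halves are ordered alike by $<$ and $<'$, so they must share a block. Thus $S$ is a single block, of depth at most $d-1$, and $|S|\le2^{(L+d-1)/2}$.

*Lower bounds.* Take $L$ large and put $s=\lfloor(L-2)/(2\log\Lambda+1)\rfloor$. By Proposition 6 and (2), in any schedule at most $\Lambda^s2^{(L+s)/2}\le N/2$ robots move fewer than $s$ times. Hence $W(a,b)=\Omega(NL/\log L)$.

In the procedure of Theorem 2 the code is binary, so at most $2^{L/4}$ classes have labels of length at most $L/4$. Each of these has depth at most $L/4$. By (2) they contain at most $2^{7L/8}$ robots in all. Every other robot moves more than $L$ times.

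*Upper bound.* Put $\beta=\lceil\frac12\log L\rceil$, and cut the words into $D=\lceil L/\beta\rceil$ digits of at most $\beta$ bits each. The robots sharing their first $i$ digits form an interval in both orders. These intervals are the nodes of a tree of height $D$ in which each node has at most $2^\beta$ children.

In one *round*, every internal node selects at most one child, and that child is placed after its siblings. To perform a round, transfer the root from port 1 to port 2 by the following recursion.

- A single robot is transferred in one move.
- An internal node transfers its children in their present order. Immediately after the selected child is transferred, it is moved from port 2 to port 3. After the last child is transferred, the selected child is moved back to port 2.

Each call leaves port 3 as it found it. Moving everything back to port 1 completes the round.

Let each node select its children in the order $<'$, one per round. After $2^\beta$ rounds the packet is in the order $<'$. A robot makes two moves per round, and two more for each of the $D$ non-root nodes containing it. The total is $2N(2^\beta+D)=O(NL/\log L)$. $\diamond$

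## 4 Patterns on General Graphs

On a general graph the robots must first reach their edges. A long queue that is already in place may block a short route, and we must decide whether to disturb it. This is a problem of network design.

### 4.1 Cores and Prices

Fix states $a$ and $b$. For each edge $e$, choose as its *core* $Z_e$ a longest string of robots that occurs consecutively, in the same order, in both lists of $e$. If $e$ ends at a leaf, the string is required to begin at the leaf end of both lists. An empty core is placed at the leaf end if there is one, and anywhere otherwise.

Robots outside the cores are *active*. The core cuts each list of $e$ into one packet for each port of $e$. An active robot $x$ thus has a start port and a goal port, at junctions $u_x$ and $v_x$.

For a set $H$ of edges joining distinct junctions, define its *price*
$$P(H)=\sum_{e\in H}|Z_e|+\sum_{x\text{ active}}\bigl(1+\operatorname{dist}_H(u_x,v_x)\bigr).$$
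Here distance counts edges, and is infinite if $H$ contains no connecting path.

**Lemma 7.** *There are at most $W(a,b)$ active robots, and $\min_HP(H)\le3W(a,b)$.*

**Proof:** Fix an optimal schedule, and call a robot *stationary* if it makes no move. No robot can enter or leave the space between two stationary robots on an edge, or between a stationary robot and a leaf. So the stationary robots of $e$ form a string eligible to be its core, and there are at most $|Z_e|$ of them. The active robots are therefore no more numerous than the robots that move. This proves the first claim.

Let $H$ consist of the edges between distinct junctions whose cores contain no stationary robot. Suppose an active robot $x$ moves at junctions $p_1,\dots,p_c$, and put $p_0=u_x$ and $p_{c+1}=v_x$. Both $p_i$ and $p_{i+1}$ are ends of the edge $e_i$ that $x$ occupies after $i$ moves.

If $p_i\ne p_{i+1}$, then $e_i\in H$. Otherwise $x$ would begin its stay on one side of a stationary robot of $Z_{e_i}$ and end it on the other. Hence $\operatorname{dist}_H(u_x,v_x)\le c(x)+1$.

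Every core robot on an edge of $H$ moves at least once. So $P(H)$ is at most $W(a,b)$ plus twice the number of active robots. $\diamond$

### 4.2 Transport along a Forest

**Lemma 8.** *Given a forest $F$ of finite price, one can compute in polynomial time a schedule of $O(P(F))$ moves from $a$ to a state $a'$ that differs from $b$ only in the order of the active packet at each port.*

**Proof:** Between operations, each core will be intact on its edge. Each active robot will lie in the packet between a core and a port; we say it is *held* at that port and at that junction. We use two operations.

A *deal* at a junction sends every robot held there to a prescribed port of that junction. Gather these robots on one port. Use Lemma 2(1), with two classes, to put those destined for that port beneath the others. Then move the others to their ports. This costs at most four moves per robot.

A *crossing* of an edge $e$ from $u$ to $v$ transfers a chosen subset of the robots held at its $u$-port to its $v$-port. Regard the entire list of $e$ as a packet at $v$, and use Lemma 2(1) to bring the chosen robots to the top. All other robots keep their order. This costs two moves per robot on $e$.

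Root each component of $F$. The path in $F$ from $u_x$ to $v_x$ first rises and then descends. Proceed in three sweeps.

1. Visit the non-root junctions, children before parents. Deal the robots that must rise to the port of the parent edge, and cross them.
2. Visit the junctions, parents before children. Deal the robots that must descend to the ports of their next edges, and cross each child edge.
3. At every junction, deal the robots to their goal ports.

Each junction has at most three deals, and each edge of $F$ has at most two crossings. A core robot moves only if its edge lies in $F$, and then at most four times.

An active robot is held only at the $1+\operatorname{dist}_F(u_x,v_x)$ junctions of its path. At each it takes part in at most three deals. It is therefore held at no more than four ports there, and takes part in at most eight crossings. The total is $O(P(F))$. $\diamond$

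To choose the forest uniformly in $\Gamma$, we use two published results.

- Chekuri, Hajiaghayi, Kortsarz and Salavatipour [5] consider a graph with nonnegative fixed costs and lengths on its edges, and $h$ vertex pairs with demands. The objective is the fixed cost of a subgraph plus the demand-weighted sum of the pair distances in it. They approximate its minimum in polynomial time within $O(\log^4 2h)$.
- Elkin, Emek, Spielman and Teng [7] construct in polynomial time, in any connected multigraph with $m$ edges of unit length, a spanning tree in which the distances between the ends of the $m$ edges sum to $O(m\log^3 2m)$.

**Lemma 9.** *One can find in polynomial time a forest $F$ with $P(F)\le\alpha\min_HP(H)$, where $\alpha=1$ if $\Gamma$ is a tree and $\alpha=O(\log^7M)$ in general.*

**Proof:** In a tree, take the union of the paths from $u_x$ to $v_x$. Every $H$ of finite price contains it.

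In general, give $e$ the fixed cost $|Z_e|$ and length one. After identical pairs $(u_x,v_x)$ are merged, at most $M^2$ pairs remain. By [5] we obtain $H$ with price within $O(\log^4M)$ of the minimum.

Route each active robot along a shortest path in $H$. Let $\lambda_e$ be the number of routes using $e$, and let $\lambda=\sum_e\lambda_e\le P(H)$. If $\lambda=0$, take $F$ empty. Otherwise replace each $e$ by $\lceil M\lambda_e/\lambda\rceil$ parallel copies, which gives at most $2M$ edges. Apply [7] to each component to obtain $F\subset H$. Then
$$\sum_x\operatorname{dist}_F(u_x,v_x)\le\sum_{e=uv,\ \lambda_e>0}\lambda_e\operatorname{dist}_F(u,v)\le\frac{\lambda}{M}\,O(M\log^3M).$$
Hence $P(F)=O(\log^3M)\,P(H)$. $\diamond$

For a fixed graph neither citation is needed. A spanning forest of $H$ has price at most $M\cdot P(H)$, so trying all forests gives $\alpha\le M$.

### 4.3 Nearly Optimal Paths and Cycles

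**Theorem 4.** *Let $\Gamma$ be a connected graph with a junction, and let $a$ and $b$ be states of $N$ labelled point robots on $\Gamma$. In time polynomial in $M$ and $N$, one can compute a schedule from $a$ to $b$ with at most $\rho\,W(a,b)$ moves, where*

1. *$\rho=O(1+\log\log N/\log K)$ if $\Gamma$ is a star;*
2. *$\rho=O(\log K+\log\log N)$ if $\Gamma$ is a tree;*
3. *$\rho=O(\log^8M\cdot\log\log N)$ in general.*

*In particular, $\rho=O(\log\log N)$ on every fixed graph.*

**Proof:** Write $W=W(a,b)$. Lemmas 7, 8 and 9 give a schedule of $T=O(\alpha W)$ moves from $a$ to $a'$. Apply Theorem 2 to the active packet at each port of $a'$. These rearrangements do not disturb one another, and together they reach $b$.

To bound their cost, run the transport backwards and follow it by an optimal schedule. This leads from $a'$ to $b$ in $T+W$ moves. Use its move counts $c(x)$ in Theorem 2 for every packet. The packets are disjoint and contain at most $W$ robots, so
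$$\sum_{x\text{ active}}(c(x)+1)\le T+2W=O(\alpha W).$$

The total number of moves is therefore $O(\alpha\log\Lambda/\log k)\,W$, where $k$ is the least valence of a junction. On a star, $k=K$ and $\alpha=1$. On a tree, $\alpha=1$. In general, $\alpha=O(\log^7M)$ and $K\le2M$. $\diamond$

A periodic pattern may be prescribed as a cyclic sequence of configurations. The cheapest closed path through them is a concatenation of cheapest paths between consecutive ones. Theorem 4 therefore finds a safe cycle within the same factor of the minimum of $\mathbf W_d$, however long the pattern is.

### 4.4 Elapsed Time and Stacks in Series

Consider the usual synchronous model on a subdivided star. Robots occupy distinct vertices. In one step each robot waits or moves to a neighboring vertex. Robots may follow one another, but may not exchange places along an edge. The link between steps and stack moves used below appears in [11].

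**Corollary 10.** *Let a star have $K\ge3$ legs of at least $N$ vertices each, with the center vacant at the start and goal. In polynomial time one can find a motion whose elapsed time is within $O(1+\log\log N/\log K)$ of the minimum $T^*$.*

**Proof:** Visits to the center begin at distinct steps, so $W(a,b)\le T^*$. On a star every active robot must visit the center. Hence the number $n$ of active robots is at most $T^*$, and each starts and ends within distance $T^*$ of the center.

Call a placement *standard* if, on each leg, the active robots lie at distances $1,2,\dots$ from the center, and the $i$th core robot lies at the larger of $n+i$ and its starting distance. The legs are long enough for this. The start differs from its standard placement by at most $T^*$ per robot. The goal differs from its standard placement by at most $2T^*$ per robot.

Two placements with the same state are joined by sending all robots straight to their destinations. A robot going from $p$ to $q$ is then at the median of $p-t$, $q$ and $p+t$ at time $t$, so strict order is preserved.

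On a star, the schedule of Theorem 4 moves only active robots. Each move takes two steps between standard placements: shift the active robots of one leg inwards, then shift the central robot and the active robots of the receiving leg outwards. The total time is at most $3T^*+2\rho W(a,b)$. $\diamond$

Finally, let $\sigma$ be the least number of stack passes leading from one given order on $N$ elements to another. This is the number of stacks in series needed to sort the corresponding permutation [15, 20]; see [8] for a recent account of the subject.

**Corollary 11.** *In polynomial time one can find a sequence of $O(\sigma\log\log N)$ stack passes leading from the first order to the second.*

**Proof:** Each of the following operations can be performed simultaneously on any family of disjoint intervals.

- One pass reverses an interval.
- Two passes split an interval into two classes that keep their internal orders. Hold the second class on the stack while the first goes through, and then reverse the second.
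- Two passes merge two adjacent classes in any prescribed interleaving. Reverse the first, then stack it and release it as the second goes through.

Splitting down to singletons shows that $\sigma\le2L$. More generally, a partition into $r$ sets of depth at most $d$ gives $4\lceil\log r\rceil+d$ passes. Separate the sets, reverse blocks as needed from the outermost level inwards, and merge.

For each $d\le2L+1$, compute such a partition greedily by Lemma 1, and keep the shortest resulting sequence. For $d=\sigma+1$, Theorem 1 shows that each greedy step removes at least a fraction $(\sigma L+1)^{-\sigma}$ of what remains. Hence $r\le(L+1)(\sigma L+1)^\sigma$. For $\sigma\ge1$ this gives $O(\sigma\log L)$ passes. If $\sigma=0$, the orders are equal and no pass is needed. $\diamond$

## 5 Future Directions

The main open question is whether a constant factor can be achieved on the Y-graph. Theorem 4 gives one on stars with at least $(\log N)^\epsilon$ legs, for each fixed $\epsilon>0$. Theorem 3 identifies what our procedure misses on three legs: a single traversal of the packet can serve rearrangements at many scales at once. A similar gap between $O(1)$ and $O(\log\log N)$ arose for binary search trees in [6], although we know of no reduction between the two problems.

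Three restrictions of the model also remain. First, our patterns specify every robot, whereas the grammar of [12] specifies only the docked ones and leaves the others to be optimized. Second, our edges have unlimited capacity, as is appropriate for points. Proposition 6 holds under capacity limits as well, but the maneuvers would have to be redesigned. Third, our schedules are computed in advance, with a polynomial running time of high degree. The reactive program of [12] would call for a feedback law that attains the same guarantee from every initial state.

## Appendix A: Paths and Schedules

**Lemma 12.** *Let two configurations with vacant junctions have states $a$ and $b$. The minimum of $\mathbf W_d$ over paths in $\mathcal C$ joining them is $W(a,b)$.*

**Proof:** The configurations with a given state form a convex set in edge coordinates, so they can be joined at no cost. A move is performed by driving the top robot of a port through the junction and stopping it just inside the new port. Every schedule thus gives a path of the same cost.

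Conversely, take a path with finitely many visits. Between visits a robot stays within one edge. By continuity, each visit has an arrival port and a departure port. Count a robot that occupies a junction as already lying on top of its departure port. This assigns a state to every time.

Robots cannot pass one another on an edge, and a junction holds only one robot. So the state changes only when a visit begins, and each visit contributes one move. Visits that begin simultaneously involve different robots at different junctions, and may be listed in any order. We obtain a schedule from $a$ to $b$ with one move per visit. $\diamond$
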